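# Starting MCMC-SAEM in the right phase: polynomial-time blind deconvolution of filters with bounded gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn and Lavielle (2004) proved that SAEM, coupled with an MCMC procedure, approaches the stationary points of the likelihood. In the noisy convolution model they observed that the limit can have the wrong phase. We address this problem for filters of order at most $L$ whose gain is bounded above and whose energy is bounded below. The noise variance lies in a fixed positive range, and the input law is known, centred and bounded, with a nonzero fourth cumulant. No invertibility, phase or sparsity condition is imposed. From $n\ge CL^2\log^{19}L$ observations, a randomized algorithm recovers the filter, up to shift and sign, with error $O(\sqrt{L/n})$ in $O(n^3)$ operations. Suppose moreover that the input law is symmetric and strongly log-concave, and that $n$ exceeds a polynomial in $L$. Then MCMC-SAEM, started from the shifts of this estimate, finds the global maximum of the likelihood over a compact set of bounded-gain parameters in polynomial time. Both results hold with any prescribed probability below one, and all exponents are absolute.

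**Mathematics Subject Classification.** 62F10, 62L20, 62M10, 65C40.

**Keywords and phrases.** SAEM algorithm, MCMC algorithm, convolution model, global maximum, cumulants, random matrices.

## 1. Introduction

When part of the data is unobserved, the likelihood is usually maximized by the EM algorithm [7] or one of its stochastic versions. The SAEM algorithm of Delyon, Lavielle and Moulines [6] averages simulated sufficient statistics. Kuhn and Lavielle [12] showed that the simulation may be carried out by a Markov chain. Under compactness and uniform ergodicity assumptions, their iterates approach the stationary points of the likelihood. The theorem does not say which stationary point is found, or at what cost.

Their first application shows why this matters. An unknown filter is applied to an i.i.d. sequence, and the output is observed in Gaussian noise. Reflecting roots of the filter across the unit circle preserves the spectrum, after rescaling. Hence up to $2^L$ filters of order $L$ share the same second-order statistics. In [12], one initial guess leads SAEM to the true filter, and another leads it to a filter with almost the same modulus and a different phase. Global maximization is left aside there.

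The purpose of this paper is to show that the global maximum can be reached at a cost polynomial in $L$ and $n$. We assume fixed bounds on the gain, the energy and the noise variance, and a known, centred, bounded input law with nonzero fourth cumulant. Theorem 1 then recovers the phase from about $L^2$ observations. The transfer function may have zeros or be negligible on most of the band, and $L$ need only be an upper bound for the order. Theorem 2 concerns symmetric, strongly log-concave inputs and polynomially larger samples. It shows that MCMC-SAEM, started from the shifts of the first estimate, finds the maximum likelihood estimate over a compact parameter set.

Higher-order statistics have long been used to identify the phase. Lii and Rosenblatt [16] work with a fixed filter whose transfer function does not vanish. Equalization methods [4, 19] look for an inverse filter. Closed-form cumulant methods (see [9]) need the exact order and deteriorate when the end coefficients are small. More recent guarantees [13, 20] assume a sparse input, together with incoherence or invertibility of the filter. General methods for underdetermined independent component analysis [10] need well-conditioned tensor powers of the mixing vectors. For a narrow-band filter this forces a high tensor order, which enters the exponent of the cost. We know of no earlier guarantee with absolute exponents for the class considered here.

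On the likelihood side, an annealed EM algorithm for this model was proposed in [14]. Local guarantees for EM from a good initial value are proved in [2], and for hidden Markov models under mixing assumptions in [23]. Our hidden state has dimension $L+1$, and a direct minorization gives constants exponential in $L$.

The main new step is the analysis of a Gaussian matrix whose covariance is the fourth cumulant of the data. Random contractions of a tensor are a known decomposition tool, see [17]. Here the components are far from orthogonal, and a standard matrix concentration bound gives an exponent that depends on the gain. We remove this dependence by showing that the norm of the matrix is governed by clusters of bounded size. A related localization was found by Sen and Virág [18] for random Toeplitz matrices.

## 2. The SAEM algorithm for the convolution model

### 2.1. The model

Let $L\ge2$. We observe

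$$y_t=\sum_{l=0}^L\varphi_lz_{t-l}+\sigma\varepsilon_t,\qquad 1\le t\le n. \tag{1}$$

The $z_t$ are i.i.d. with a known law $\nu$, whose cumulants are denoted by $\kappa_q$. The $\varepsilon_t$ are i.i.d. standard Gaussian and independent of $z$. The parameter is $\theta=(\varphi,\sigma^2)$, its true value is $\theta^\star$, and $g(y;\theta)$ is the likelihood. When computing moments, we regard $y$ as a stationary sequence on $\mathbb Z$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. A *filter* is a finitely supported real sequence $\psi$ on $\mathbb Z$. Its *gain* is $\|\hat\psi\|_\infty$, where $\hat\psi(\omega)=\sum_l\psi_le^{-il\omega}$. With $(\tau\psi)_l=\psi_{l-1}$, Parseval's identity gives

$$\sum_t\langle\psi,\tau^tv\rangle^2\le\min\big(\|\hat v\|_\infty^2|\psi|^2,\ \|\hat\psi\|_\infty^2|v|^2\big). \tag{2}$$

We put $\operatorname{dist}(v,\varphi^\star)=\min_{t,\pm}|\pm\tau^tv-\varphi^\star|$. Fix a known number $A\ge4$. We use the following assumptions.

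- **(C1)** The law $\nu$ has compact support, mean $0$, variance $1$, and $\kappa_4\ne0$.
- **(C2)** $|\varphi^\star|\ge1/A$, $\|\hat\varphi^\star\|_\infty\le A$ and $1/A\le\sigma^{\star2}\le A$.
- **(C3)** The law $\nu$ is symmetric and has a density $e^{-V}$ on an interval, where $V(x)-mx^2/2$ is convex for some $m>0$.

The likelihood is maximized over the compact convex set

$$\Theta=\{(\varphi,\sigma^2):\ \varphi\in\mathbb R^{L+1},\ \|\hat\varphi\|_\infty\le2A,\ (2A)^{-1}\le\sigma^2\le2A\}.$$

A failure probability $\eta\in(0,1)$ is fixed throughout. The positive constants $c,C$ depend only on $(\nu,A,\eta)$. The letter $P$ denotes a quantity $CL^b$ with an absolute exponent $b$. All three may change from line to line.

Costs are counted in operations on real numbers. Diagonalizing a Hermitian matrix of size $N$ costs $O(N^3)$. A scalar draw from a uniform law, a Gaussian law or a density (3) below costs one operation.

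### 2.2. Coupling SAEM with a Gibbs sampler

Assume (C3). Write (1) as $y=\Phi z+\sigma\varepsilon$ and put $J=\Phi^T\Phi/\sigma^2$. For $\theta\in\Theta$ we have $0\preceq J\preceq\beta I$, where $\beta=8A^3$. Let $K=\beta I-J$. The kernel $\Pi_\theta(z,\cdot)$ first draws $w\sim\mathcal N(Kz,K)$. It then draws the new coordinates independently, the $i$-th from the density proportional to

$$\exp\{-V(x)-\beta x^2/2+(w+\Phi^Ty/\sigma^2)_i\,x\}. \tag{3}$$

This auxiliary-variable device is in the spirit of Geman and Yang [8]. Adjoin $w'\sim\mathcal N(K^{1/2}z,I)$ to $z\sim p(\cdot|y;\theta)$ and set $w=K^{1/2}w'$. The law of $z$ given $w'$ is then the product of the densities (3). Thus $\Pi_\theta$ preserves the conditional distribution $p(\cdot|y;\theta)$.

Let $Z_t=(z_t,\dots,z_{t-L})^T$ and $Y=|y|^2/n$. The sufficient statistic and the maximization map are

$$S(z)=\frac1n\sum_{t=1}^n(Z_tZ_t^T,\ y_tZ_t),\qquad \vartheta(B,v)=(B^{-1}v,\ Y-v^TB^{-1}v).$$

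Start from a parameter $\theta_1$ and any $z^{(0)}$ in the support of the input. Iteration $k\ge1$ has three steps.

- *Simulation*: draw $z^{(k)}$ from $\Pi_{\theta_k}^{M_k}(z^{(k-1)},\cdot)$, where $M_k=\lceil2\log(nk)/\log(1+m/\beta)\rceil$.
- *Stochastic approximation*: set $s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(z^{(k)})$.
- *Maximization*: set $\theta_{k+1}=\vartheta(s_k)$.

A run *fails* if some $\theta_k$ is undefined or lies outside $\Theta$. The step sizes satisfy:

- **(SA)** $\gamma_1=1$, $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2\le A$.

### 2.3. Construction of the initial guess

Only (C1) and (C2) are needed here. For an even integer $q\ge4$, define

$$F_q(\psi;v)=\sum_t\langle\psi,\tau^tv\rangle^{q-1}\tau^tv,\qquad \mu(\psi;v)=\max_t|\langle\psi,\tau^tv\rangle|.$$

Gaussian noise does not contribute to cumulants of order $q$. Hence, with $q-1$ copies of the first argument,

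$$\operatorname{cum}_\theta(\langle\psi,y\rangle,\dots,\langle\psi,y\rangle,\langle h,y\rangle)=\kappa_q\langle h,F_q(\psi;\varphi)\rangle. \tag{4}$$

If $|\psi|=1$ and $v$ has gain at most $2A$, then (2) gives $\mu^q\le\langle\psi,F_q(\psi;v)\rangle\le(2A)^2\mu^{q-2}$. By the arithmetic-geometric mean inequality,

$$\mu(\psi;v)\le\langle\psi,F_q(\psi;v)\rangle^{1/q}\le\mu(\psi;v)+4A/q. \tag{5}$$

There are arbitrarily large even $q$ with $\kappa_q\ne0$. Otherwise $\log\mathbb Ee^{t(z_1-z_2)}$ would be a polynomial of degree at least two, although it is $O(|t|)$.

The procedure uses two such orders $q,q'$, a small number $\lambda$ and a large integer $N_0$. They depend only on $(\nu,A,\eta)$ and are chosen in Section 3.1. Each of the three steps uses its own third of the record. Whenever the record is divided, we leave gaps of length $L$, so that the parts are independent.

**Step 1: a list of candidates.** Let $N$ be the least integer with $N\ge N_0$ and $N\ge L\log^5N$. Let $\mathcal F$ be the unitary Fourier matrix on $\mathbb Z_N$. The *diagonals* of an $N\times N$ matrix $R$ are the vectors

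$$R_\alpha=\big((\mathcal FR\mathcal F^*)_{\omega,\omega-\alpha}\big)_{\omega\in\mathbb Z_N},\qquad\alpha\in\mathbb Z_N.$$

They determine $R$, and $|R|^2=\sum_\alpha|R_\alpha|^2$.

Take $n_1=\lceil N\log^9N\rceil$ independent pairs $(x,x')$ of independent windows of $N$ observations. For each pair, form $G=xx^T-x'x'^T$ and $G'=xx'^T+x'x^T$. Let $\tilde C_\alpha$ be the average over the pairs of

$$(G_\alpha G_\alpha^*-G'_\alpha G_\alpha'^*)/(2\kappa_4).$$

Multiply a leading unit eigenvector of $\tilde C_\alpha$ by the square root of the positive part of its eigenvalue. Clip the moduli of the entries at $A^2/\sqrt N$, and call the result $\tilde u_\alpha$. Then repeat the following trial $N^3$ times.

1. Draw independent standard complex Gaussian variables $\zeta_\alpha$. Let $U$ have diagonals $\zeta_\alpha\tilde u_\alpha$. Compute a leading unit eigenvector $v$ of $\tilde W=(U+U^*)/\sqrt2$.
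2. Let $\tilde R$ be the real symmetric part of the matrix with diagonals $\tilde u_\alpha\tilde u_\alpha^*(vv^*)_\alpha$. Let $\mathcal V$ be spanned by the eigenvectors of $\tilde R$ with eigenvalue above $\lambda$.
3. Take a $\lambda$-net of the unit sphere of $\mathcal V$. Restrict each element to each set of $L+1$ cyclically consecutive coordinates. Normalize the nonzero restrictions and add them to the list, as filters on $\{0,\dots,L\}$.

**Step 2: selection.** For each candidate $\psi$, estimate $\langle\psi,F_{q'}(\psi;\varphi^\star)\rangle$ through (4), using medians of means as in Lemma 1(a). Let $\tilde\mu(\psi)$ be the $q'$-th root of the positive part of this estimate. Select a candidate maximizing $\tilde\mu$, and put $\psi^\circ=\tilde\mu(\psi)\psi$.

**Step 3: refinement.** Let $\mathcal I=\{-4L,\dots,4L\}$. Define a map $\mathcal R$ on filters supported in $\mathcal I$ as follows. Clip the modulus of $\hat\psi$ at $A$ on the grid of $9L$ Fourier frequencies, invert the discrete transform, and multiply by $\chi_l=\min(1,(2-|l|/(2L))_+)$.

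This map is $1$-Lipschitz, and it fixes every filter of gain at most $A$ supported in $[-2L,2L]$. Its values have gain at most $3A$. Indeed, $\hat\chi$ is twice one Fejér kernel minus another, and each has mean $1$ on every translate of the grid.

Let $\ell=\lceil\frac14\log_2(n/L)\rceil$. Take $\ell$ independent batches, the $j$-th of length at least $cn2^{j-\ell}$. Put

$$D_\psi h=|\psi|^{2q-2}\big(h+(q-1)\langle\psi,h\rangle\psi/|\psi|^2\big).$$

Starting from $\psi^{(0)}=\mathcal R\psi^\circ$, compute

$$\psi^{(j)}=\mathcal R\Big(\psi+D_\psi^{-1}\big[\tilde F_j-F_q(\psi;\psi)|_{\mathcal I}\big]\Big),\qquad\psi=\psi^{(j-1)}. \tag{6}$$

Here $\tilde F_j$ estimates $F_q(\psi;\varphi^\star)|_{\mathcal I}$ by inserting the empirical moments of batch $j$ in (4).

Finally, let $\tilde\varphi\in\mathbb R^{L+1}$ consist of the $L+1$ consecutive coefficients of $\psi^{(\ell)}$ with the largest sum of squares. Set $\tilde\sigma^2=Y-|\tilde\varphi|^2$.

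## 3. Convergence results

**Theorem 1.** *Assume* **(C1)**, **(C2)** *and $n\ge CL^2\log^{19}L$. The procedure of Section 2.3 uses at most $Cn^3$ operations. With probability at least $1-\eta$,*

$$\operatorname{dist}(\tilde\varphi,\varphi^\star)+|\tilde\sigma^2-\sigma^{\star2}|\le C\sqrt{L/n}.$$

For each $|j|\le2L$, restrict $\tau^j\tilde\varphi$ to $\{0,\dots,L\}$. If the discarded part has norm at most $n^{-1/4}$, start a run of MCMC-SAEM from this restriction and $\tilde\sigma^2$.

**Theorem 2.** *There is an absolute constant $b$ such that the following holds under* **(C1)–(C3)** *and* **(SA)**, *whenever $n\ge CL^b$.*

*(i) With probability at least $1-\eta$, no run fails and every run converges. On the same event, every global maximizer of $g(y;\cdot)$ over $\Theta$ is the limit of one of the runs, up to the sign of the filter.*

*(ii) Let $\gamma_k=k^{-2/3}$ and $0<\epsilon<1$. The runs can be stopped and compared within $C(n/\epsilon)^b$ operations in total, so that with probability at least $1-\eta$ the selected point $\theta\in\Theta$ satisfies*

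$$\log g(y;\theta)\ge\max_{\Theta}\log g(y;\cdot)-\epsilon.$$

**Remarks.**

- Probabilities refer to both the data and the simulations.
- The rate $\sqrt{L/n}$ is also that of least squares when the input is observed.
- Several runs are needed because several shifts may nearly fit in the window when the end coefficients are small.
- A quadratic sample size is the computational threshold found in [1] for independent component analysis. We do not prove that it is necessary here.
- The constants may be very large when $A$ is large or $\nu$ is nearly Gaussian. We make no claim of practical efficiency.

In the proofs, a bounded number of exceptional events are each given a small multiple of $\eta$ as probability.

### 3.1. Proof of Theorem 1

We use three published inequalities, in which $C_0$ is an absolute constant.

- **(R1)** (Matrix Bernstein inequality [22].) Let $B_1,\dots,B_{n_1}$ be i.i.d. positive semidefinite $N\times N$ matrices with $\|B_i\|\le R$, and put $a=R\log N/n_1$. With probability at least $1-N^{-2}$, their average is within $C_0(\sqrt{a\|\mathbb EB_1\|}+a)$ of $\mathbb EB_1$ in operator norm.
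- **(R2)** (Bandeira, Boedihardjo and van Handel [3].) A centred Gaussian Hermitian $N\times N$ matrix $\Xi$ satisfies $\mathbb E\|\Xi\|\le C_0(\|\mathbb E\Xi^2\|^{1/2}+\|\operatorname{Cov}\Xi\|^{1/2}\log^{3/2}N)$. Here $\operatorname{Cov}\Xi$ is the covariance matrix of the entries.
- **(R3)** (Tropp [21].) Let $H$ be Hermitian of size $N$ with zero diagonal. If $X$ contains each index independently with probability $\rho$, the principal submatrix on $X$ satisfies $\mathbb E\|H_{XX}\|\le C_0(\log N\max_{s,t}|H_{st}|+\sqrt{\rho\log N}\,\|H\|)$.

The next three lemmas are proved in the appendix.

**Lemma 1.** *Fix an order $q\ge2$, on which the constants may depend. Let $0<a<1$, and suppose that $n'\ge20L$ consecutive observations are available.*

*(a) Let $\psi,h$ be supported in $\mathcal I$, with norms at most $3A$. There is an estimator of the cumulant on the left of (4) whose error, under every $\theta\in\Theta$, exceeds $a$ with probability at most $Ce^{-cn'a^2/L}$.*

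*(b) Let $q\ge4$ be even with $\kappa_q\ne0$. Let $\psi$ be supported in $\mathcal I$, with gain at most $3A$. The empirical-moment estimate of $F_q(\psi;\varphi^\star)|_{\mathcal I}$ has error above $a$ with probability at most $CL/(n'a^2)$. Also, $\operatorname{Var}Y\le C/n$.*

**Lemma 2.** *There are an even $q\ge4$ with $\kappa_q\ne0$ and a number $0<r\le1/(2A)$, depending only on $(\nu,A)$, with the following property. If $\|\hat\psi\|_\infty\le3A$, $|\psi|\ge1/(2A)$ and $|v-\psi|\le r$, then*

$$|F_q(\psi;v)-F_q(\psi;\psi)-D_\psi(v-\psi)|\le\tfrac14|\psi|^{2q-2}|v-\psi|.$$

Let $f_t$, $t\in\mathbb Z_N$, be the cyclic shifts of $\varphi^\star$ in $\mathbb R^N$. Put

$$W(\xi)=\sum_t\xi_tf_tf_t^T,\qquad \Delta=\max_{v\in\mathbb C^N,\,|v|=1}\Big(\sum_t|\langle v,f_t\rangle|^4\Big)^{1/2}.$$

Then $\sum_tf_tf_t^T\preceq A^2I$ and $A^{-2}\le\Delta\le A^2$. By Cauchy–Schwarz, $\|W(\xi)\|\le\Delta|\xi|$ for real $\xi$. Below, limits as $N\to\infty$ are uniform over (C2).

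**Lemma 3.** *If $\xi$ is standard Gaussian in $\mathbb R^N$, then $\|W(\xi)\|\le\frac53\Delta\sqrt{\log N}$ with probability tending to one as $N\to\infty$.*

The factor $5/3$ does not depend on $A$. This is why $N^3$ trials suffice.

*Estimation of the diagonals.* Put $u_\alpha=\sqrt N(f_0f_0^T)_\alpha$. Its entries have modulus at most $A^2/\sqrt N$, and

$$(f_tf_t^T)_\alpha=N^{-1/2}e^{-2\pi i\alpha t/N}u_\alpha. \tag{7}$$

A window has the form $x=\sum_sz_sb_s+\sigma\varepsilon$. Among the vectors $b_s$, there are $N-L$ complete shifts $f_t$ and $2L$ truncated shifts. Expanding the fourth moments, the products of covariances cancel between $G$ and $G'$. This leaves

$$\mathbb E\tilde C_\alpha=\sum_s(b_sb_s^T)_\alpha(b_sb_s^T)_\alpha^*.$$

A truncated shift has gain at most $C\log N$, by the $L^1$ bound on the Dirichlet kernel. Its term therefore has norm at most $C\log^2N/N$. By (7),

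$$\|\mathbb E\tilde C_\alpha-u_\alpha u_\alpha^*\|\le CL\log^2N/N\le C\log^{-3}N.$$

Independence of $x$ and $x'$ gives $\|\mathbb EG'_\alpha G_\alpha'^*\|\le4\|\operatorname{Cov}x\|^2\le C$. Consequently $\|\mathbb EG_\alpha G_\alpha^*\|\le C$ as well.

The coordinates of $\mathcal Fx$ are uniformly sub-Gaussian. Thus all $|G_\alpha|^2$ and $|G'_\alpha|^2$ are at most $CN\log^2N$, except with probability $N^{-10}$ per pair. Their second moments are $O(N^2)$, so truncating on this event changes the expectations by $O(N^{-4})$. Apply (R1) and take a union bound over $\alpha$. With probability tending to one,

$$\max_\alpha\|\tilde C_\alpha-u_\alpha u_\alpha^*\|\le\delta:=C\log^{-3}N. \tag{8}$$

Condition on data satisfying (8), and let $u'_\alpha$ be the estimate before clipping. Weyl's inequality gives $\|u'_\alpha u_\alpha'^*-u_\alpha u_\alpha^*\|\le2\delta$. The trace norm of $u'u'^*-uu^*$ equals $((|u'|^2+|u|^2)^2-4|\langle u',u\rangle|^2)^{1/2}$, which is at least $\min_{|\zeta|=1}|\zeta u'-u|^2$.

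Multiplying $\tilde u_\alpha$ by a unimodular number does not change the law of a trial, and clipping does not increase the error. We may therefore suppose that

$$|\tilde u_\alpha-u_\alpha|\le2\sqrt\delta,\qquad\max_\omega|\tilde u_\alpha(\omega)-u_\alpha(\omega)|\le2A^2/\sqrt N. \tag{9}$$

*One trial.* By (7) and the unitary invariance of $(\zeta_\alpha)$, we have $\tilde W=W(\xi)+\Xi$. Here $\xi$ is standard Gaussian in $\mathbb R^N$, and $\Xi$ is built like $\tilde W$ from the vectors $\tilde u_\alpha-u_\alpha$.

In the Fourier basis, $\mathbb E\Xi^2$ is diagonal with entries at most $4A^4$, by (9). The map $\zeta\mapsto\Xi$ is $C\sqrt\delta$-Lipschitz in Frobenius norm, so $\|\operatorname{Cov}\Xi\|\le C\delta$. Then (R2) and Gaussian concentration give

$$\Pr(\|\Xi\|>C)\le e^{-c\log^3N}.$$

Let $v_0$ attain $\Delta$, and let $e$ be the unit vector with coordinates $|\langle v_0,f_t\rangle|^2/\Delta$. Decompose $\xi=\xi_\parallel e+\xi^\perp$ into independent orthogonal parts. Lemma 3 and the bound $\|W(\xi^\perp)\|\le\|W(\xi)\|+\Delta|\xi_\parallel|$ show that $\|W(\xi^\perp)\|\le1.7\Delta\sqrt{\log N}$ with probability at least $1/2$, for large $N$. Hence the event

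$$\xi_\parallel\ge2\sqrt{\log N},\qquad\|W(\xi^\perp)\|+2\|\Xi\|\le\tfrac74\Delta\sqrt{\log N}$$

has probability at least $cN^{-2}/\sqrt{\log N}$. With probability tending to one, it occurs in one of the $N^3$ trials.

Consider such a trial. We have $v_0^*W(\xi)v_0=\Delta\xi_\parallel$ and $v^*\tilde Wv\ge v_0^*\tilde Wv_0$. Therefore

$$\xi_\parallel\,v^*W(e)v\ge\Delta\xi_\parallel-\|W(\xi^\perp)\|-2\|\Xi\|\ge\Delta\xi_\parallel/8.$$

Cauchy–Schwarz gives $\sum_t|\langle v,f_t\rangle|^4\ge\Delta^2/64$, while $\sum_t|\langle v,f_t\rangle|^2\le A^2$. So some $t_0$ satisfies $|\langle v,f_{t_0}\rangle|^2\ge c_0:=1/(64A^6)$.

By (7), the matrix with diagonals $u_\alpha u_\alpha^*(vv^*)_\alpha$ is

$$R=\sum_t|\langle v,f_t\rangle|^2f_tf_t^T\succeq c_0f_{t_0}f_{t_0}^T.$$

By (9), $|\tilde R-R|\le C\sqrt\delta\le\lambda$ for large $N$. The quadratic form of $R$ is then at most $2\lambda$ on unit vectors of $\mathcal V^\perp$. Thus $f_{t_0}$ lies within $\sqrt{2\lambda/c_0}$ of $\mathcal V$, and the list contains a filter within $C\sqrt\lambda$ of $\varphi^\star/|\varphi^\star|$. This last constant does not depend on $\lambda$.

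In every trial $|\tilde R|\le A^4$, so $\dim\mathcal V\le A^8/\lambda^2$. For fixed $\lambda$, the list has at most $CN^4$ elements.

*Selection.* Take $q,r$ from Lemma 2. Choose $a_0>0$ and then $q'$ so that

$$\sqrt{2A(A+2)a_0}+a_0\le r,\qquad4A/q'\le a_0/2. \tag{10}$$

Choose $\lambda$ and then $N_0$ so that, with the required probability, the list contains a filter within $a_0$ of $\varphi^\star/|\varphi^\star|$. Step 1 uses at most $CN^2\log^9N\le CL^2\log^{19}L$ observations.

By Lemma 1(a) and (5), $|\tilde\mu(\psi)-\mu(\psi;\varphi^\star)|\le a_0$ for all candidates, except with probability $CN^4e^{-cn/L}$. The selected candidate then satisfies $\mu(\psi;\varphi^\star)\ge|\varphi^\star|-(A+2)a_0$.

Let $\varphi^\circ=\pm\tau^t\varphi^\star$ be such that $\langle\psi,\varphi^\circ\rangle=\mu(\psi;\varphi^\star)=\mu$. Since $|\mu\psi-\varphi^\circ|^2=|\varphi^\star|^2-\mu^2$, (10) gives $|\psi^\circ-\varphi^\circ|\le r$. The two supports must overlap, so $\varphi^\circ$ is supported in $[-L,2L]$ and is fixed by $\mathcal R$.

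*Refinement.* We have $F_q(\psi;\varphi^\circ)=F_q(\psi;\varphi^\star)$ and $\|D_\psi^{-1}\|=|\psi|^{2-2q}$. As long as the iterates remain within $r$ of $\varphi^\circ$, Lemma 2 and (6) give

$$|\psi^{(j)}-\varphi^\circ|\le\tfrac14|\psi^{(j-1)}-\varphi^\circ|+C\big|\tilde F_j-F_q(\psi^{(j-1)};\varphi^\star)|_{\mathcal I}\big|.$$

By Lemma 1(b), the last norm is at most $C'2^{\ell-j}\sqrt{L/n}$, except with conditional probability $C2^{j-\ell}/C'^2$. These probabilities have a small sum when $C'$ is large. The thresholds are $O((L/n)^{1/4})$, so the iterates do remain within $r$. Summing the recursion yields $|\psi^{(\ell)}-\varphi^\circ|\le C\sqrt{L/n}$.

Keeping the best $L+1$ consecutive coefficients at most doubles this error. The bound for $\tilde\sigma^2$ follows from $\mathbb EY=|\varphi^\star|^2+\sigma^{\star2}$ and Lemma 1(b).

The trials cost $CN^6$ operations, the selection costs $CN^4n$, and the other steps cost less. Since $N^2\le n$, the total is at most $Cn^3$. □

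### 3.2. Proof of Theorem 2

Put $l_n=n^{-1}\log g(y;\cdot)$ and $\bar s(\theta)=\mathbb E[S\,|\,y;\theta]$. To treat all shifts together, let $\Theta'$ be defined like $\Theta$, with filters supported in $[-L,2L]$. This is the same model with $3L$ in place of $L$. The set $\Theta'$ contains a ball of radius $c/\sqrt L$ around $\theta^\star$. The likelihood is unchanged when the filter is shifted or, by (C3), multiplied by $-1$.

The distribution $p(\cdot|y;\theta)$ and its conditional distributions are $m$-strongly log-concave. By the Brascamp–Lieb inequality [5], they satisfy

$$\operatorname{Var}f\le m^{-1}\mathbb E|\nabla f|^2. \tag{11}$$

Decay of correlations for convex potentials is classical [11]. The appendix gives a short proof with the dependence on $L$ that we need.

**Lemma 4.** *Let $\theta\in\Theta'$ and let $y$ be arbitrary. If $f$ depends on $(z_i)_{i\le a}$ and $f'$ depends on $(z_i)_{i\ge a+d}$, then*

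$$|\operatorname{Cov}(f,f'\,|\,y;\theta)|\le Ce^{-cd/L}\|f\|_\infty\|f'\|_\infty.$$

*Smoothness of the likelihood.* We work in $\Theta'$. For $s=(B,v)$, put

$$Q(s;\theta)=-\tfrac12\log\sigma^2-\frac{Y-2\langle\varphi,v\rangle+\varphi^TB\varphi}{2\sigma^2}.$$

Up to an additive constant, $l_n(\theta)=n^{-1}\log\int e^{nQ(S(z);\theta)}\prod_i\nu(dz_i)$. Derivatives of $l_n$ up to order three, and of $\bar s$ up to order two, are therefore expressed through the conditional cumulants of $nS$ of order at most three, divided by $n$.

Consider two or three monomials of degree at most two in the coordinates of $Z_{t_1},Z_{t_2},Z_{t_3}$, respectively. Centre them and apply Lemma 4 across the largest gap between the times. Their joint cumulant is at most

$$C\exp\big(-c\max_{i,j}|t_i-t_j|/L\big) \tag{12}$$

in absolute value. Sum over the times, and bound products of factors $1+|y_t|$ by the arithmetic-geometric mean inequality. All the derivatives just mentioned are bounded on $\Theta'$ by $Pn^{-1}\sum_t(1+|y_t|^3)$. On the event $n^{-1}\sum_t|y_t|^3\le C$, which has the required probability, they are bounded by $P$.

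*The Fisher information.* Let $I_n=-n\,\mathbb E\,\partial^2l_n(\theta^\star)$, and fix a unit direction $(h,s)$ in the parameter space. The derivative of $\operatorname{Var}y_1$ in this direction is $2\langle\varphi^\star,h\rangle+s$. If $h\ne0$, Lemma 2 shows that the derivative of $\varphi\mapsto\langle h/|h|,F_q(\varphi^\star;\varphi)\rangle$ is at least $c|h|$. One of these two derivatives has modulus at least $c$.

By (4), both quantities are fixed polynomials in bounded mixed moments of at most two linear forms in $y$. Hence one such moment has a derivative of modulus at least $c$. Sum the corresponding monomial over $\lfloor n/(10L)\rfloor$ independent translates. The sum has variance at most $Cn/L$, and the derivative of its mean has modulus at least $cn/L$. The Cramér–Rao inequality gives

$$I_n/n\succeq(c/L)I. \tag{13}$$

*Concavity near the true parameter.* Regard an entry of $n\partial^2l_n(\theta^\star)$ as a function of $y$. It involves $|y|^2$ and sums of conditional cumulants of order at most two. Differentiation in $y_t$ either acts on an explicit factor $y_t$ or appends the argument $\langle\varphi^\star,Z_t\rangle/\sigma^{\star2}$ to a cumulant. Every resulting cumulant has an argument located at time $t$. By (12), this derivative has second moment at most $P$.

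The law of $y=\Phi z+\sigma\varepsilon$ satisfies a Poincaré inequality with constant $C$, as a Lipschitz image of a strongly log-concave law. So each entry of $\partial^2l_n(\theta^\star)$ has variance at most $P/n$.

Also, $\mathbb E|\partial l_n(\theta^\star)|^2=\operatorname{tr}I_n/n^2\le P/n$. The summands of $S$ have dependence range $O(L)$ and mean $(I,\varphi^\star)$, so Jensen's inequality gives $\mathbb E|\bar s(\theta^\star)-(I,\varphi^\star)|^2\le P/n$.

Combine these bounds with (13) and the bound on third derivatives. There is a radius $r_1=1/P\le r$ such that, with the required probability,

$$\begin{gathered}-\partial^2l_n\succeq(c/L)I\ \text{ on the ball }\mathcal B=B(\theta^\star,r_1)\subset\Theta',\\ |\partial l_n(\theta^\star)|+|\bar s(\theta^\star)-(I,\varphi^\star)|\le P/\sqrt n.\end{gathered} \tag{14}$$

*Distant parameters.* We use Le Cam's testing method [15]. For $\theta=(v,\sigma^2)\in\Theta$, put $d(\theta)=\operatorname{dist}(v,\varphi^\star)+|\sigma^2-\sigma^{\star2}|$. We claim that if $d(\theta)\ge r_1$, some cumulant covered by Lemma 1(a) differs by at least $cr_1$ between $\theta$ and $\theta^\star$.

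Suppose first that $\operatorname{dist}(v,\varphi^\star)>r$. Assume that $|\mu(\psi;v)-\mu(\psi;\varphi^\star)|\le a_0$ for $\psi=\varphi^\star/|\varphi^\star|$, which forces $v\ne0$, and also for $\psi=v/|v|$. Then $|v|\le|\varphi^\star|+a_0$, and

$$\operatorname{dist}(v,\varphi^\star)^2\le(|\varphi^\star|+a_0)^2+|\varphi^\star|^2-2|\varphi^\star|(|\varphi^\star|-a_0)\le4Aa_0+a_0^2\le r^2.$$

This is a contradiction, so one of the two differences exceeds $a_0$. By (5) and (10), the corresponding cumulants of order $q'$ differ by at least $|\kappa_{q'}|(a_0/2)^{q'}$.

Suppose next that $\operatorname{dist}(v,\varphi^\star)\le r$. The nearest signed shift $v^\circ$ of $v$ is supported in $[-L,2L]$. Apply Lemma 2 with $\psi=\varphi^\star$, and take the scalar product with the unit vector along $v^\circ-\varphi^\star$. This gives a cumulant difference of at least $c|v^\circ-\varphi^\star|$. The variances of $y_1$ differ by at least $|\sigma^2-\sigma^{\star2}|-C|v^\circ-\varphi^\star|$. One of the two differences is at least $cr_1$, which proves the claim.

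Lemma 1(a) now supplies a test between $\theta^\star$ and $\theta$ with both errors at most $Ce^{-n/P}$. A change of measure on its acceptance region gives

$$\Pr\nolimits_{\theta^\star}\big(g(y;\theta)\ge e^{-1}g(y;\theta^\star)\big)\le Ce^{-n/P}.$$

On the event where the derivatives are bounded by $P$, the function $nl_n$ is $nP$-Lipschitz. Take a net of $\{\theta\in\Theta:d(\theta)\ge r_1\}$ with mesh $1/(nP)$. It has at most $\exp(CL\log(nP))$ points. For $n\ge CL^b$, a union bound shows that, with the required probability,

$$l_n(\theta)<l_n(\theta^\star)\quad\text{for all }\theta\in\Theta\text{ with }d(\theta)\ge r_1. \tag{15}$$

From now on, fix data and an initial estimate for which the derivative bounds, (14), (15) and the conclusion of Theorem 1 hold.

*Location of the global maximizers.* Let $\mathcal E_t$, $|t|\le L$, be the subspace of parameters whose filter is supported in $[t,t+L]$. The estimate $\tilde\varphi$ is within $C\sqrt{L/n}$ of some $\pm\tau^{t_1}\varphi^\star$ with $|t_1|\le L$.

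After a shift and possibly a change of sign, run $j$ takes place in $\mathcal E_t$ with $t=-j-t_1$. It starts within $2n^{-1/4}$ of $\theta^\star$, at a point where $|\partial l_n|\le Pn^{-1/4}$. By (14), $l_n$ has a unique maximizer $\theta^{[t]}$ on $\mathcal E_t\cap\mathcal B$. This point is within $Pn^{-1/4}$ of $\theta^\star$, and so is interior to $\mathcal B$.

Conversely, consider a global maximizer over $\Theta$. By (15), one of its signed shifts lies in some $\mathcal E_t\cap\mathcal B$. Its likelihood is at least that of $\theta^\star$, so (14) places it within $P/\sqrt n$ of $\theta^\star$. The part of $\varphi^\star$ outside $[t,t+L]$ therefore has norm at most $P/\sqrt n$. Hence run $j=-t-t_1$ is one of those started, and the shifted maximizer is $\theta^{[t]}$.

It remains to prove that each run converges to its point $\theta^{[t]}$.

*Contraction of the EM map.* Fix a run and work in its space $\mathcal E_t$. Its statistic is a sub-block of the statistic of the enlarged model. Put $\hat s=\bar s(\theta^{[t]})$. By (14) and the derivative bounds, the matrix component $\hat B$ of $\hat s$ is within $Pn^{-1/4}$ of $I$. Thus $\vartheta$ has bounded first and second derivatives near $\hat s$. Fisher's identity $\partial l_n(\theta)=\partial_\theta Q(\bar s(\theta);\theta)$ gives $\vartheta(\hat s)=\theta^{[t]}$.

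Let

$$I_c=-\partial_\theta^2Q(\hat s;\theta^{[t]})=\operatorname{diag}\big(\hat B/\sigma^2,\ 1/(2\sigma^4)\big),$$

where $\sigma^2$ is the variance component of $\theta^{[t]}$. Its eigenvalues lie in $[c,C]$. The matrix $I_c+\partial^2l_n(\theta^{[t]})$ is $1/n$ times the conditional covariance of the complete score, so it is positive semidefinite.

Differentiate Fisher's identity and the equation $\partial_\theta Q(s;\vartheta(s))=0$. At the fixed point, this gives the rate matrix of [7]:

$$D\vartheta\,D\bar s=I+I_c^{-1}\partial^2l_n(\theta^{[t]}).$$

This matrix is self-adjoint for the norm $|x|_c=(x^TI_cx)^{1/2}$. By (14), its spectrum lies in $[0,1-4\lambda_1]$ with $\lambda_1=c/L$.

Choose $a_1=1/P$ such that $a_1|D\bar s\,x|\le2\lambda_1|x|_c$ for all $x$. On the space of statistics, define the norm

$$|s|_\circ=|D\vartheta\,s|_c+a_1|s|.$$

It is equivalent to the Euclidean norm within a factor $P$. In this norm, the derivative $D\bar s\,D\vartheta$ of $\bar s\circ\vartheta$ at $\hat s$ has norm at most $1-2\lambda_1$. The second derivatives are bounded by $P$. Hence there is $r_2=1/P$ such that

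$$|s-\hat s|_\circ\le r_2\ \Longrightarrow\ \vartheta(s)\in\mathcal B\ \text{ and }\ |\bar s(\vartheta(s))-\hat s|_\circ\le(1-\lambda_1)|s-\hat s|_\circ. \tag{16}$$

*The simulation error.* Each density (3) is $(m+\beta)$-strongly log-concave. If its linear coefficient increases by $a>0$, every quantile increases by at most $a/(m+\beta)$. Indeed, in the likelihood ratio order, the new law lies between the old law and its translate by $a/(m+\beta)$.

Couple two chains by using the same Gaussian vector and the same quantiles. Since $\|K\|\le\beta$, each step multiplies their distance by at most $\beta/(m+\beta)$. Given the past, $z^{(k)}$ can therefore be coupled within $C\sqrt n/(nk)^2$ of an exact draw from $p(\cdot|y;\theta_k)$.

Let $T$ be the first $k$ with $|s_k-\hat s|_\circ>r_2$. Put $e_k=(S(z^{(k)})-\bar s(\theta_k))\mathbf 1_{k\le T}$. The map $S$ is $P/\sqrt n$-Lipschitz on the support of the input. The coupling and (11) give

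$$|\mathbb E[e_k\,|\,\text{past}]|\le P/(nk)^2,\qquad\mathbb E[|e_k|^2\,|\,\text{past}]\le P/n. \tag{17}$$

Thus $\sum\gamma_ke_k$ is an $L^2$-bounded martingale plus an absolutely convergent series. It converges almost surely. By Doob's inequality, its partial sums are all at most $P/\sqrt n$, except with probability $c\eta/L$. This allows a union bound over the runs.

Put $\bar e_0=0$ and $\bar e_k=(1-\gamma_k)\bar e_{k-1}+\gamma_ke_k$. Abel summation and $\sum\gamma_k=\infty$ give $\sup_k|\bar e_k|_\circ\le P/\sqrt n$ and $\bar e_k\to0$. Let $d_k=s_k-\bar e_k-\hat s$. Then $|d_1|_\circ\le Pn^{-1/4}$, and (16) gives

$$|d_k|_\circ\le(1-\lambda_1\gamma_k)|d_{k-1}|_\circ+\gamma_k|\bar e_{k-1}|_\circ,\qquad2\le k\le T. \tag{18}$$

It follows that $|s_k-\hat s|_\circ\le Pn^{-1/4}<r_2$ for all $k\le T$. Hence $T=\infty$, and the run does not fail. Then (18) gives $d_k\to0$, so $\theta_k\to\theta^{[t]}$. This proves (i).

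*Running time.* Let $\gamma_k=k^{-2/3}$, which satisfies (SA). Suppose that a nonnegative sequence satisfies $x_1\le D$ and $x_k\le(1-\lambda_1\gamma_k)x_{k-1}+\gamma_kDk^{-a}$, with $0<a\le2$. Iterating from $k/2$ gives

$$x_k\le(D/\lambda_1)\big(e^{-c\lambda_1k^{1/3}}+(k/2)^{-a}\big)\le PDk^{-a}.$$

Using (17), apply this to the variance of the martingale part of $\bar e_k$ and to its bias. We obtain $\mathbb E|\bar e_k|_\circ\le Pk^{-1/3}$. Apply it once more to the expectation of (18). This gives

$$\mathbb E\big[|\theta_{k+1}-\theta^{[t]}|\mathbf 1_{T=\infty}\big]\le Pk^{-1/3}.$$

By Markov's inequality, after $(nP/\epsilon)^3$ iterations every run has a log-likelihood within $\epsilon/2$ of its limit, with the required probability.

Finally, let $\theta,\theta'\in\Theta$ be two end points. Draw $\theta''$ uniformly on the segment joining them, and then $z\sim p(\cdot|y;\theta'')$. Fisher's identity gives

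$$l_n(\theta)-l_n(\theta')=\mathbb E\langle\partial_\theta Q(S(z);\theta''),\theta-\theta'\rangle.$$

The variable on the right is bounded by $P$ and is $P/\sqrt n$-Lipschitz in $z$. Average $P(n/\epsilon)^2$ independent copies, each simulated with $C\log(n/\epsilon)$ steps of $\Pi_{\theta''}$. With the required probability, this estimates all log-likelihood differences to one fixed end point within $\epsilon/4$. Select the largest estimate. Each step of the kernel costs $O(n^3)$, which proves (ii). □

## 4. Applications

### 4.1. The example of Kuhn and Lavielle

The experiment in [12] uses a Beta$(3,3)$ input and the filter $(1,-3,2,6,2,-3,1)$. Up to a delay, its transfer function is

$$6+4\cos\omega-6\cos2\omega+2\cos3\omega.$$

This equals $6$ at $\omega=0$ and $-6$ at $\omega=\pi$. The filter thus has a zero on the unit circle, and results that require a bounded inverse do not cover it.

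The standardized input density is proportional to $(7-x^2)^2$ on $[-\sqrt7,\sqrt7]$. It satisfies (C1) with $\kappa_4=-2/3$ and (C3) with $m=4/7$. The step sizes of [12] satisfy (SA) once $A\ge31$. Theorem 1 and Theorem 2(i) therefore apply, for $A$ and $n$ large enough, to the centred version of this example.

Two further differences from that experiment remain. We take the input law as known, and we use the sampler of Section 2.2 instead of single-site Metropolis updates.

### 4.2. Discrete and sparse inputs

Theorem 1 applies to uniform $\pm1$ inputs, for which $\kappa_4=-2$. It also applies to bounded sparse inputs satisfying (C1). Theorem 2 does not cover these laws, because its proof uses log-concavity for both the decay of correlations and the mixing of the sampler.

## A. Appendix

*Proof of Lemma 1.* (a) By (2), the variables $\langle\psi,y\rangle$ and $\langle h,y\rangle$ are sub-Gaussian, uniformly over $\Theta$. Their translates by multiples of $10L$ give $\lfloor n'/(10L)\rfloor$ independent copies. For each mixed moment of order at most $q$, take the median of the means over groups of $\lceil C/a^2\rceil$ copies. By Chebyshev's and Hoeffding's inequalities, the error is at most $ca$, except with probability $Ce^{-cn'a^2/L}$. The cumulant is a fixed polynomial in these bounded moments.

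(b) Consider at most $q$ stationary sequences $X^i_t=\langle\tau^t\psi^i,y\rangle$, where the $\psi^i$ have gain at most $3A$. Each is the image of the independent variables $(z,\varepsilon)$ under a matrix $B^i$ with $\|B^i\|\le C$.

Expand $\operatorname{Cov}(\prod_iX^i_s,\prod_iX^i_t)$ as a sum of products of cumulants. Only partitions with a block containing both times contribute. A block containing one time gives a bounded constant. As a matrix in $(s,t)$, a block containing both times has the form $B'DB''^T$. Here $B'$ and $B''$ are entrywise products of some $B^i$, and $D$ is a bounded diagonal matrix.

The operator norm is submultiplicative for entrywise products. The whole covariance matrix therefore has norm at most $C$. So the average of $\prod_iX^i_t$ over at least $n'/2$ times has variance at most $C/n'$. This includes the statement on $Y$.

The cumulant vector to be estimated is a combination of the vectors $(\mathbb E\langle\psi,y\rangle^iy_j)_{j\in\mathcal I}$, $i<q$. Its coefficients are polynomials in the moments of $\langle\psi,y\rangle$. These vectors have norm at most $C$, since $|\mathbb E\langle\psi,y\rangle^i\langle h,y\rangle|\le C|h|$. Their empirical versions have mean square error at most $CL/n'$. Chebyshev's inequality completes the proof. □

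*Proof of Lemma 2.* By homogeneity, we may assume $|\psi|=1$, $\|\hat\psi\|_\infty\le B:=6A^2$ and $|v-\psi|\le2Ar$.

For $t\ne0$, the set where $|\cos t\omega|>\cos(\pi/(4B^2))$ has normalized measure $1/(2B^2)$. It carries at most half of the mass of $|\hat\psi|^2$. Hence $|\langle\psi,\tau^t\psi\rangle|\le1-2c_1$ for some $c_1=c_1(B)>0$. If $2Ar\le c_1$, then $|\langle\psi,\tau^tv\rangle|\le1-c_1$ for $t\neq0$, and $|v|\le2$.

The derivative of $F_q(\psi;\cdot)$ at $v$ in direction $h$ is

$$\sum_t\Big[(q-1)\langle\psi,\tau^tv\rangle^{q-2}\langle\psi,\tau^th\rangle\,\tau^tv+\langle\psi,\tau^tv\rangle^{q-1}\tau^th\Big].$$

By (2), the terms with $t\ne0$ have total norm at most $8qB^2(1-c_1)^{q-4}|h|$. Choose an even $q$ with $\kappa_q\ne0$ for which this is at most $|h|/8$. The term $t=0$ equals $D_\psi h$ at $v=\psi$. For $r$ small enough, it stays within $|h|/8$ of that value. Integrate along the segment from $\psi$ to $v$. □

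*Proof of Lemma 3.* Put $a=1/(8A^4)$ and $X=\{t:|\xi_t|>a\sqrt{\log N}\}$. The indices belong to $X$ independently, with probability $\rho\le2N^{-a^2/2}$. The indices outside $X$ contribute at most $A^2a\sqrt{\log N}\le\frac18\Delta\sqrt{\log N}$ to the norm.

Let $\Gamma_{st}=\langle f_s,f_t\rangle$, so that $\|\Gamma\|\le A^2$. Join $s\ne t$ by an edge when $|\Gamma_{st}|>\log^{-2}N$. The degrees are at most $D=A^4\log^4N$, and there are at most $ND^{2j}$ connected sets of $j$ vertices.

Fix an integer $j_0>2/a^2$. With probability tending to one, the following three statements hold.

1. Every connected component of $X$ has fewer than $j_0$ vertices. Indeed, $ND^{2j_0}\rho^{j_0}\to0$.
2. Every connected set $X'$ with fewer than $j_0$ vertices satisfies $\sum_{t\in X'}\xi_t^2\le\frac94\log N$. Indeed, there are $N^{1+o(1)}$ such sets, and each violates the bound with probability at most $N^{-9/8+o(1)}$.
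3. Let $H$ be $\Gamma$ with its diagonal and its edge entries set to zero. Then $\|H_{XX}\|\le(\log N)^{-1/2}$. Indeed, $\max|H_{st}|\le\log^{-2}N$ and $\|H\|\le A^2(D+2)$, so (R3) gives $\mathbb E\|H_{XX}\|\le C/\log N$.

Let $\Gamma'$ be the block-diagonal part of $\Gamma_{XX}$, with blocks indexed by the components of $X$. The difference $\Gamma_{XX}-\Gamma'$ is the off-block part of $H_{XX}$, so its norm is at most $2\|H_{XX}\|=o(1)$. Consequently

$$\|\Gamma_{XX}^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma_{XX}-\Gamma'\|^{1/2}=o(1).$$

Let $D_\xi=\operatorname{diag}(\xi_t)_{t\in X}$. By statement 2, $\|D_\xi\|\le\frac32\sqrt{\log N}$. Hence

$$\Big\|\sum_{t\in X}\xi_tf_tf_t^T\Big\|=\|\Gamma_{XX}^{1/2}D_\xi\Gamma_{XX}^{1/2}\|\le\|\Gamma'^{1/2}D_\xi\Gamma'^{1/2}\|+o(\sqrt{\log N}).$$

The norm on the right is the maximum of $\|\sum_{t\in X'}\xi_tf_tf_t^T\|$ over the components $X'$. By statements 1 and 2, it is at most $\frac32\Delta\sqrt{\log N}$. The lemma follows because $\frac32+\frac18<\frac53$ and $\Delta\ge A^{-2}$. □

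*Proof of Lemma 4.* All expectations refer to $p(\cdot|y;\theta)$. Divide the indices above $a$ into consecutive blocks of length $3L$, the last possibly shorter. Let $\mathcal G_j$ be generated by blocks $j,j+1,\dots$. Put $f_j=\mathbb E[f|\mathcal G_j]$ and $v_j=\operatorname{Var}f_j$.

The matrix $J$ has bandwidth $3L$, so $f_j$ depends only on block $j$. Differentiate $f_{j+1}=\mathbb E[f_j|\mathcal G_{j+1}]$ along a unit vector in block $j+1$. The result is the conditional covariance of $f_j$ with a linear form in $z$ of norm at most $\beta$. Cauchy–Schwarz and (11) give

$$\mathbb E|\nabla f_{j+1}|^2\le\frac{\beta^2}m\,\mathbb E\operatorname{Var}(f_j|\mathcal G_{j+1})=\frac{\beta^2}m(v_j-v_{j+1}).$$

The $f_i$ depend on disjoint blocks, and $\operatorname{Cov}(f_i,f_{i'})=v_{\max(i,i')}\ge0$. Applying (11) to their sum yields

$$\sum_{i>j}v_i\le\operatorname{Var}\sum_{i>j}f_i\le\frac{\beta^2}{m^2}v_j.$$

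Each tail sum $\sum_{i>j}v_i$ is therefore at most $\beta^2/(\beta^2+m^2)$ times the preceding one. Thus $v_j\le Ce^{-cj}\|f\|_\infty^2$. Finally, $f'$ is $\mathcal G_j$-measurable for $j=\lceil d/(3L)\rceil$, and $|\operatorname{Cov}(f,f')|=|\operatorname{Cov}(f_j,f')|\le\sqrt{v_j}\,\|f'\|_\infty$. □

## References

[1] A. Auddy and M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[2] S. Balakrishnan, M.J. Wainwright and B. Yu, Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* **45** (2017) 77–120.

[3] A.S. Bandeira, M.T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability. *Invent. Math.* **234** (2023) 419–487.

[4] A. Benveniste, M. Goursat and G. Ruget, Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications. *IEEE Trans. Automat. Control* **25** (1980) 385–399.

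[5] H.J. Brascamp and E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** (1976) 366–389.

[6] B. Delyon, M. Lavielle and E. Moulines, Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* **27** (1999) 94–128.

[7] A.P. Dempster, N.M. Laird and D.B. Rubin, Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. Ser. B* **39** (1977) 1–38.

[8] D. Geman and C. Yang, Nonlinear image recovery with half-quadratic regularization. *IEEE Trans. Image Process.* **4** (1995) 932–946.

[9] G.B. Giannakis and J.M. Mendel, Identification of nonminimum phase systems using higher order statistics. *IEEE Trans. Acoust. Speech Signal Process.* **37** (1989) 360–377.

[10] N. Goyal, S. Vempala and Y. Xiao, Fourier PCA and robust tensor decomposition. *Proc. STOC* (2014).

[11] B. Helffer and J. Sjöstrand, On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* **74** (1994) 349–409.

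[12] E. Kuhn and M. Lavielle, Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.* **8** (2004) 115–131.

[13] H.-W. Kuo, Y. Zhang, Y. Lau and J. Wright, Geometry and symmetry in short-and-sparse deconvolution. *SIAM J. Math. Data Sci.* **2** (2020) 216–245.

[14] M. Lavielle and E. Moulines, A simulated annealing version of the EM algorithm for non-Gaussian deconvolution. *Statist. Comput.* **7** (1997) 229–236.

[15] L. Le Cam, Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** (1973) 38–53.

[16] K.S. Lii and M. Rosenblatt, Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.* **10** (1982) 1195–1208.

[17] T. Schramm and D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning. *Proc. COLT* (2017).

[18] A. Sen and B. Virág, The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Ann. Probab.* **41** (2013) 4050–4079.

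[19] O. Shalvi and E. Weinstein, Super-exponential methods for blind deconvolution. *IEEE Trans. Inform. Theory* **39** (1993) 504–519.

[20] Q. Sun and D. Donoho, Convex sparse blind deconvolution. arXiv:2106.07053.

[21] J.A. Tropp, Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris* **346** (2008) 1271–1274.

[22] J.A. Tropp, User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012) 389–434.

[23] F. Yang, S. Balakrishnan and M.J. Wainwright, Statistical and computational guarantees for the Baum–Welch algorithm. *J. Mach. Learn. Res.* **18** (2017).
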